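# Pooling Reduced Rank Time Series: Endogenous Covariate Shift and Minimax Transfer from Three Observations per Source

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to transfer between vector autoregressive (VAR) models is to pool the auxiliary series and correct the pooled fit by a lasso on the target. This works if the pooled limit is close to the target in $\ell_1$ norm. In a VAR, however, changing the transition matrix also changes the covariance of the regressors. We ask what this endogenous covariate shift costs. Pooling can create arbitrarily many Granger causal links that are absent from every series, and the usual correction does not remove them. We show that adding the autoregression coefficient of the pooled residuals leaves a bias that the target can remove. The resulting polynomial-time estimator attains the minimax rate for low-rank plus sparse transition matrices, even if each source has only three observations. Lower bounds show that two observations per source are in general not enough, and that some condition on the innovation covariances is necessary.

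## 1 INTRODUCTION

Panels of related multivariate time series are common in economics, imaging and neuroscience. Ma and Safikhani (2025) model such a panel by VARs with transition matrices $B_k=L+S_k$, where $L$ is low-rank and shared, and $S_k$ is sparse. Informative sources satisfy $\|S_k-S_0\|_1\le h$. Their algorithm pools these sources and then runs a lasso on the $n_0$ target observations. For stationary sources of equal length with covariances $\Gamma_k$, the pooled fit converges to
$$\bar B=\Big(\sum_k\Gamma_k\Big)^{-1}\sum_k\Gamma_kB_k .$$
Their transfer error $h\sqrt{\log p/n_0}\wedge h^2$ rests on treating $\|\bar B-B_0\|_1$ as $O(h)$. But $\Gamma_k$ is a function of $B_k$, so the weights move with the matrices being averaged. Does $\ell_1$ similarity survive this averaging? If not, can any method attain that transfer error?

Earlier work treats covariate shift in two ways. Li, Cai and Li (2022) and Tian and Feng (2023) pool the data and bound a mismatch of the design covariances in a matrix $\ell_1$ norm. In a VAR this mismatch can diverge even when all innovations are standard normal. Li et al. (2024) and He et al. (2024) note that shift can inflate the pooling bias. They avoid it by fitting a contrast for each source, which needs long sources. The recent shared low-rank VAR analyses of Chen and Zhu (2026) and Fan et al. (2026) also fit each deviation separately, and their bounds depend on the local lengths or on a remaining heterogeneity term. To our knowledge, no existing result gives the rate above for short sources without a mismatch condition on the designs.

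Our approach uses the time ordering. If $\Phi$ is the coefficient from regressing the pooled residuals on their own lag, we replace $\bar B$ by $\bar B+\Phi$. Two classical facts are related. Pesaran and Smith (1995) showed that pooling heterogeneous dynamic regressions produces bias and serially correlated errors. In a scalar autoregression with autocorrelated errors, the biases of the slope and of the residual autocorrelation offset each other (see Nerlove and Wallis, 1966). What is new here is a matrix identity whose remainder has a dimension-free $\ell_1$ bound.

The contributions are as follows.

1. We prove this identity (Theorem 1) and derive an estimator with squared error of order
$$\frac{rp+s\log p}{N}+s\theta^2+h\sqrt{\frac{\log p}{n_0}}\wedge h^2 .$$
Here $N$ is the total source sample size, $r$ the rank, $s$ the sparsity and $\theta$ a bound on the entries of $L$. Three observations per source suffice (Theorem 2). A version for sparse models allows $N\ll p$ (Theorem 3).
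2. We show that this rate is minimax optimal (Theorem 4). With two observations per source, or with unrestricted innovation covariances, every estimator can have error of order $h^2$ (Theorem 5).
3. We show that pooling followed by a lasso can have error of order $h^4$ with unlimited source data. In particular, Theorem 2 of Ma and Safikhani (2025) does not hold as stated (Theorem 6).

Section 2 gives the model, Section 3 the procedure and its theory, and Section 4 the counterexample. Section 5 discusses limitations. Proofs are in the Appendix.

**Notation.** $A'$ is the transpose of $A$. The operator, Frobenius and nuclear norms are $\|A\|_2$, $\|A\|_F$ and $\|A\|_*$. The quantities $\|A\|_0,\|A\|_1,\|A\|_\infty$ are entrywise, and $\|A\|_{2,1}=\sum_j\|Ae_j\|_2$ is the sum of the column lengths. Constants $c,C$, and those hidden in $\lesssim$, depend only on $\kappa,\rho$ below and on tuning constants already fixed. We write
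$$a_0=\sqrt{\log p/n_0},\qquad a_N=\sqrt{\log p/N},\qquad \nu=\sqrt{p/N}.$$

## 2 MODEL FORMULATION

We observe independent series $X^{(k)}_{-1},X^{(k)}_0,\dots,X^{(k)}_{n_k}$ in $\mathbb R^p$, for $k=0,\dots,K$, with $n_k\ge1$ and
$$X_t^{(k)}=B_k'X_{t-1}^{(k)}+\epsilon_t^{(k)},\qquad B_0=L+S_0,\qquad B_k=B_0+\delta_k. \tag{1}$$
The innovations are i.i.d. $N(0,\Sigma_k)$. The initial vector $X^{(k)}_{-1}$ is centered Gaussian and independent of them. Put $\Gamma_{k,t}=\mathrm{Cov}(X^{(k)}_t)$.

Series $0$ is the target. Its design and response matrices $\mathcal X_0,\mathcal Y_0$ have rows $X^{(0)\prime}_{t-1}$ and $X_t^{(0)\prime}$, for $1\le t\le n_0$. The sources supply $N=\sum_{k\ge1}n_k$ triples $(X_{t-2},X_{t-1},X_t)$. We write $\mathrm{av}$ for the average over these $N$ pairs $(k,t)$, and $\bar\delta=\mathrm{av}\,\delta_k$.

Fix $\kappa\ge4$ and $\rho\in[1/2,1)$.

- **(A1) Stability.** For all $k,l\ge0$: $\|B_k^l\|_2\le\kappa\rho^l$, $\ \kappa^{-1}I\preceq\Sigma_k\preceq\kappa I$, and $\Gamma_{k,-1}\preceq\kappa I$.
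- **(A2) Similar innovations.** $\max_j\|(\Sigma_k-\Sigma_1)e_j\|_1\le\kappa$ for $k\ge1$.
- **(A3) Structure.** $\mathrm{rank}(L)\le r$, $\ \|L\|_\infty\le\theta$, $\ \|S_0\|_0\le s$, and $\|\delta_k\|_1\le h\le\kappa$.

Stationary starts are covered after enlarging $\kappa$. Condition (A2) holds for any common covariance, which may be dense and unknown. It also holds for unequal diagonal covariances. No similarity is required of the design covariances $\Gamma_{k,t}$. The bound on $h$ is Assumption 1 of Ma and Safikhani (2025).

## 3 ESTIMATION PROCEDURE AND THEORETICAL RESULT

For $W\succ0$, let $\mathrm{Dec}(W,Y)$ be a pair $(L,S)$ minimizing
$$\tfrac12\|W^{1/2}(L+S-Y)\|_F^2+\lambda\|L\|_*+\mu\|S\|_1\quad\text{subject to }\|L\|_\infty\le\theta .$$
This is the program of Agarwal et al. (2012), used for VARs by Basu et al. (2019).

> **Algorithm 1: Transfer by residual autoregression**
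>
> **Input:** the series, $\theta$, and penalties $\lambda,\mu,\tau$.
>
> **Step 1.** Let $\widehat\Gamma=\mathrm{av}\,X_{t-1}X_{t-1}'$ and $\widehat B=\widehat\Gamma^{-1}\mathrm{av}\,X_{t-1}X_t'$. Compute $(\check L,\check S)=\mathrm{Dec}(\widehat\Gamma,\widehat B)$. Let $\tilde B$ be the Frobenius projection of $\check L+\check S$ onto $\{B:\|B-\widehat B\|_2\le\lambda\}$.
>
> **Step 2.** With residuals $\tilde\eta_t=X_t-\tilde B'X_{t-1}$, set
> $$\widehat V=\mathrm{av}\,\tilde\eta_{t-1}\tilde\eta_{t-1}',\qquad \widehat F=\mathrm{av}\,\tilde\eta_{t-1}\tilde\eta_t',\qquad \widehat B^\dagger=\tilde B+\widehat V^{-1}\widehat F .$$
>
> **Step 3.** With $\mathcal D=[I,\widehat V^{-1}]\in\mathbb R^{p\times2p}$, compute
> $$\widehat A\in\arg\min_A\ \frac1{2n_0}\|\mathcal Y_0-\mathcal X_0(\widehat B^\dagger-\mathcal DA)\|_F^2+\tau\|A\|_1 . \tag{2}$$
>
> **Output:** $(\widehat L,\widehat S)=\mathrm{Dec}(\widehat V,\widehat B^\dagger-\mathcal D\widehat A)$.

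Every step is a convex program or a matrix computation. No individual contrast $\delta_k$ is estimated.

### 3.1 Step 1: Pooling the Sources

The first step estimates
$$\bar B=B_0+\bar\Gamma^{-1}\mathrm{av}[\Gamma_{k,t-1}\delta_k],\qquad \bar\Gamma=\mathrm{av}\,\Gamma_{k,t-1}. \tag{3}$$
Left multiplication by a bounded matrix can spread a sparse column over many coordinates, so $\|\bar B-B_0\|_1$ can be large. It increases column lengths by at most a constant factor, however. Hence
$$\|\bar B-B_0\|_{2,1}\le Ch. \tag{4}$$
The target cannot remove a general bias of this kind, since learning one dense column takes about $p$ observations.

### 3.2 Step 2: Autoregression of the Residuals

For a fixed matrix $B$, put $\eta_t=X_t-B'X_{t-1}$ and
$$V(B)=\mathrm{av}\,\mathbb E\,\eta_{t-1}\eta_{t-1}',\qquad F(B)=\mathrm{av}\,\mathbb E\,\eta_{t-1}\eta_t' .$$

**Theorem 1.** *Under (A1)–(A3), there is a matrix $R$ with $\|R\|_1\le Ch$ such that*
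$$\bar B+V(\bar B)^{-1}F(\bar B)=B_0+\bar\delta+V(\bar B)^{-1}R .$$
*If the sources have a common innovation covariance, then $\|R\|_1\le Ch^2$.*

**Remark 1.** The lagged innovation acts as an instrument and cancels the part of the error that is linear in $B_k-\bar B$. With a common covariance, $R$ consists of products $D'ME$ in which $D$ and $E$ satisfy bounds like (4). The entries of such a product are inner products of columns, so (4) gives an entrywise $\ell_1$ bound. The remaining bias is therefore a combination of the columns of $I$ and $V(\bar B)^{-1}$ with total weight $O(h)$.

### 3.3 Step 3: Transfer to the Target

**Theorem 2.** *Assume (A1)–(A3) with $r\ge1$ and $\log p\le n_0\le N$, and suppose $(rp+s\log p)/N+s\theta^2\le1$. Take*
$$\lambda=C_1\nu,\qquad\mu=C_1(a_N+\theta),\qquad\tau=C_2(a_0+\nu^2),$$
*and let $N\ge C_3p$, where $C_1,C_2,C_3$ are sufficiently large constants chosen in that order. With probability at least $1-Cp^{-2}$,*
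$$\|\widehat L-L\|_F^2+\|\widehat S-S_0\|_F^2\lesssim\psi:=\frac{rp+s\log p}{N}+s\theta^2+ha_0\wedge h^2 .$$

**Remark 2.** The bound depends on the source lengths only through $N$. It is the same for $N$ different sources with three observations each as for one long source. The tuning does not use $h$, $r$ or $s$. The term $s\theta^2$ is the usual price of separating $L$ from $S_0$.

### 3.4 Sparse Models with Fewer Observations than Variables

Suppose $L=0$ and the $\Sigma_k$ are diagonal. Suppose also that the sources form two groups, each supplying at least $N/3$ triples. Modify the algorithm as follows, again with sufficiently large constants.

1. Let $\tilde B$ be the pooled lasso on the first group, with penalty $\mu=C_1a_N$.
2. Compute $\widehat V,\widehat F$ on the second group. Obtain $\widehat B^\dagger$ by soft thresholding $\tilde B+\mathrm{diag}(\widehat V)^{-1}\widehat F$ at level $C_1'a_N$.
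3. Solve (2) with $\mathcal D=I$ and $\tau=C_2(a_0+sa_N^2)$.

**Theorem 3.** *In this setting, assume (A1), (A3), $s\ge1$, $\log p\le n_0\le N$ and $N\ge C_3s\log p$. With probability at least $1-Cp^{-2}$,*
$$\|\widehat B^\dagger-\widehat A-S_0\|_F^2\lesssim\frac{s\log p}{N}+ha_0\wedge h^2 .$$

### 3.5 Lower Bounds

In this subsection $p$ exceeds an absolute constant.

**Theorem 4.** *Let $1\le r\le p/2$, $1\le s\le p$, $rp+s\log p\le N$, $\log p\le n_0\le N$, $\theta^2\ge r/(pN)$ and $h\le1\wedge sa_0$. For every estimator there is a stationary model satisfying (A1)–(A3), with all $\Sigma_k=I$, under which*
$$\|\widehat L-L\|_F^2+\|\widehat S-S_0\|_F^2\ge c\psi$$
*with probability at least $1/2$.*

The restriction $h\le sa_0$ is the range in which $ha_0$ does not exceed the target-only sparse rate $sa_0^2$.

**Theorem 5.** *Let $r\ge1$, $h\le1$, $\theta\ge h/\sqrt p$, $K\le cp^2$ and $n_0h^2\le cp$. Consider either of the following experiments under (A1) and (A3).*

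*(i) Each source is stationary and has three observations, and (A2) is dropped.*

*(ii) All $\Sigma_k=I$, but only $X_{-1}^{(k)}$ and $X_0^{(k)}$ are observed from each source.*

*For every estimator there is a model under which $\|\widehat L-L\|_F^2\ge h^2/64$ with probability at least $1/2$.*

**Remark 3.** Take $r=s=h=1$, $\theta=p^{-1/2}$, $K\asymp p^{3/2}$ and $n_0\asymp p^{1/2}$. With three observations per source and (A2), the error of Algorithm 1 tends to zero. If either feature is removed, no estimator is uniformly consistent.

## 4 A WORKED EXAMPLE

Let $p\ge s+3$ and $h\le1$. Let $u$ be the unit vector with entries $s^{-1/2}$ on coordinates $4,\dots,s+3$. Take stationary series with identity innovation covariance and two sources of equal length:
$$B_0=e_1u',\qquad B_\pm=B_0\pm b(e_1e_2'+e_2e_3'),\qquad b=h/2 .$$
Variable 1 drives a block of $s$ variables, and each source adds a path $1\to2\to3$. Here $L=0$, $\|\delta_\pm\|_1=h$ and $\bar\delta=0$.

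Direct calculation gives
$$\Gamma_\pm e_1=e_1,\qquad\Gamma_\pm e_2=(1+b^2)e_2\pm bu,\qquad\Gamma_\pm u=2u\pm be_2 .$$
Thus $\mathrm{av}\,\Gamma_k\delta_k=b^2ue_3'$ and $\bar\Gamma u=2u$. By (3),
$$\bar B=B_0+\frac{h^2}{8}ue_3',\qquad\|\bar B-B_0\|_1=\frac{h^2\sqrt s}{8}. \tag{5}$$
Pooling has created $s$ links into variable 3 that occur in none of the series. Step 2 removes all of them. Indeed, $B_\pm-\bar B$ vanishes outside columns 2 and 3, so Proposition 1 below shows that the corrected limit differs from $B_0$ only on $\{2,3\}\times\{2,3\}$.

Now run Algorithm 1 of Ma and Safikhani (2025) with $\theta=0$, so that $L$ is estimated exactly. It computes a pooled lasso $\tilde S$ with penalty $\lambda_\beta$, and corrects it by a target lasso with penalty $\lambda_\delta$ to give $\widehat S_{tran}$.

**Theorem 6.** *Fix $p$ and $n_0\ge\log p$, and let $N\to\infty$ with $\lambda_\beta\to0$.*

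*(a) If $h^4\le sa_0^2$ and $\lambda_\delta\ge Ca_0$, then $\|\widehat S_{tran}-S_0\|_F^2\to h^4/64$ with probability at least $1-Cp^{-2}$.*

*(b) If $s\ge2n_0$, then for every $\lambda_\delta>0$, $\liminf\|\widehat S_{tran}-S_0\|_F^2\ge h^4/128$ almost surely.*

Take $p=n_0$, $s=\lceil\sqrt{n_0}\rceil$, $h^4=sa_0^2$ and $r=0$, and let $N$ grow fast enough. The side conditions of their Theorem 2 hold, and it asserts an error of order $n_0^{-5/8}$ up to logarithms. By (a), the actual error has the order $n_0^{-1/2}\log n_0$ of the target-only rate. The gap is in the proof of their Lemma 5, which bounds the $\ell_1$ mass of the pooled limit off the support of $S_0$ by $h$. Our Theorem 2, applied with $r=1$ and $\theta=0$, attains the asserted rate.

**Remark 4.** The order $h^2$ in (5) is the worst possible for stationary series with a common innovation covariance. In that case
$$\Gamma_k-\Gamma_0=\sum_{l\ge0}(B_0')^l(B_k'\Gamma_kB_k-B_0'\Gamma_kB_0)B_0^l$$
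has operator norm $O(h)$. Hence $\bar B-B_0-\bar\delta=\bar\Gamma^{-1}\mathrm{av}[(\Gamma_k-\Gamma_0)(\delta_k-\bar\delta)]$ has Frobenius norm $O(h^2)$.

## 5 DISCUSSION

Covariate shift generated by the dynamics breaks the pooled lasso, but it does not change the minimax rate. Shift in the innovations can change it.

The results assume that all sources lie within a bounded radius $h$, so source selection is not treated. The tuning constants depend on $\kappa$ and $\rho$, and we report no numerical study. Theorem 5(ii) uses nonstationary starts. Whether two observations suffice for exactly stationary sources remains open.

# Appendix

Section A collects known facts, Section B the lemmas, Section C the propositions and Section D the proofs of the theorems. "With high probability" means with probability at least $1-Cp^{-2}$.

## A Prior Knowledge

Iterating (1) gives $X_t=(B_k')^{t+1}X_{-1}+\sum_{l=0}^t(B_k')^l\epsilon_{t-l}$. By (A1), the covariance matrix of a whole stacked trajectory has operator norm at most $\kappa^3/(1-\rho)^2$. Also $\Gamma_{k,t}\succeq\Sigma_k\succeq\kappa^{-1}I$ for $t\ge0$.

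We use the following standard results.

- **Hanson–Wright** (Rudelson and Vershynin, 2013). If $\xi\sim N(0,Q)$ in $\mathbb R^n$ and $\|Q\|_2\le C$, then $\mathbb P(|\|\xi\|_2^2-\mathrm{tr}\,Q|>nx)\le2e^{-cn(x\wedge x^2)}$.
- **Sparse extension** (Loh and Wainwright, 2012, Lemma 12). If $|v'Mv|\le\varepsilon$ for all $2m$-sparse unit vectors, then $|v'Mv|\le27\varepsilon(\|v\|_2^2+\|v\|_1^2/m)$ for all $v$.
- **Packings** (Massart, 2007, Lemmas 4.7 and 4.10). The cube $\{\pm1\}^q$ contains at least $e^{q/8}$ points at pairwise Hamming distance at least $q/4$. For $m\le q/4$, there are at least $e^{cm\log(q/m)}$ binary vectors of length $q$ and weight $m$ at pairwise distance at least $m/2$.
- **Fano's inequality.** Suppose $M\ge16$ parameters are pairwise $2\varepsilon$ apart, and their laws satisfy $\mathrm{KL}(P_i\|Q)\le\frac14\log M$ for one law $Q$. Then any estimator errs by at least $\varepsilon$ with probability at least $1/2$ under some $P_i$.

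## B Useful Lemmas with Proofs

Let $Z_t=(X_{t-2}',X_{t-1}',X_t')'$, $\widehat\Lambda=\mathrm{av}\,Z_tZ_t'$ and $\Lambda=\mathbb E\widehat\Lambda$. The first lemma follows Basu and Michailidis (2015).

**Lemma 1.** *Under (A1), each statement holds with high probability.*

*(a) If $N\ge p$, then $\|\widehat\Lambda-\Lambda\|_2\le C\nu$.*

*(b) Let $N\ge\log p$. Let $P$ and $T$ be fixed matrices with at most $2p$ rows and columns respectively, each of length $O(1)$. Then $\|P(\widehat\Lambda-\Lambda)T\|_\infty\le Ca_N$.*

*(c) If $N\ge C\log p$, then $v'\widehat\Gamma v\ge\|v\|_2^2/(2\kappa)-Ca_N^2\|v\|_1^2$ for all $v$.*

*The same statements hold for the target with $n_0$ in place of $N$.*

**Proof.** For a unit vector $v$, the $N$ variables $v'Z_t^{(k)}$ form a Gaussian vector. Its covariance is bounded in operator norm, because each observation occurs in at most three triples. Hanson–Wright and polarization give, for unit $v,w$,
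$$\mathbb P(|v'(\widehat\Lambda-\Lambda)w|>x)\le4e^{-cN(x\wedge x^2)} .$$
A net of the sphere gives (a), and a union bound gives (b). For (c), take a net of the $2m$-sparse unit vectors with $m=\lfloor cN/\log p\rfloor$, and apply sparse extension with $\varepsilon=1/(54\kappa)$. ∎

**Lemma 2.** *We have $\|D\|_F\le\|D\|_{2,1}\le\|D\|_1$, $\ \|MD\|_{2,1}\le\|M\|_2\|D\|_{2,1}$, and*
$$\|D'ME\|_1\le\|M\|_2\|D\|_{2,1}\|E\|_{2,1}.$$

**Proof.** The first two claims follow column by column. For the last, sum the bound $|(De_i)'M(Ee_j)|\le\|M\|_2\|De_i\|_2\|Ee_j\|_2$ over $i$ and $j$. ∎

The next lemma is the argument of Agarwal et al. (2012) with an additional perturbation.

**Lemma 3.** *Let $W\succeq I/(2\kappa)$ and $W(Y-B_0)=\Xi+\Theta$, where $\|\Xi\|_2\le\lambda$ and $\|\Xi\|_\infty+\theta\le\mu$. Under (A3), the errors $\Delta_L,\Delta_S$ of $\mathrm{Dec}(W,Y)$ satisfy*
$$\|\Delta_L\|_F^2+\|\Delta_S\|_F^2\lesssim r\lambda^2+s\mu^2+\|\Theta\|_F^2 .$$

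**Proof.** Compare the objective with its value at $(L,S_0)$ and use decomposability of the two penalties:
$$\frac{\|\Delta_L+\Delta_S\|_F^2}{4\kappa}\le\langle\Xi+\Theta,\Delta_L+\Delta_S\rangle+\lambda\big(2\sqrt{2r}\|\Delta_L\|_F-\|\Delta_L\|_*\big)+\mu\big(2\sqrt s\|\Delta_S\|_F-\|\Delta_S\|_1\big).$$
Since $\|\Delta_L\|_\infty\le2\theta$,
$$\|\Delta_L+\Delta_S\|_F^2\ge\|\Delta_L\|_F^2+\|\Delta_S\|_F^2-4\theta\|\Delta_S\|_1 .$$
The negative penalty terms absorb the contributions of $\Xi$ and $\theta$. Cauchy–Schwarz finishes the proof. ∎

Let $\widehat H=\mathcal X_0'\mathcal X_0/n_0$ and $H=\mathbb E\widehat H$, so that $\kappa^{-1}I\preceq H\preceq CI$.

**Lemma 4.** *Let $\omega\le1$ and $n_0\ge\log p$. Suppose $\mathcal D$ has at most $2p$ columns and $\widehat B^\dagger=B_0+\mathcal DA^*+E_1+E_2$. Suppose these matrices are independent of the target and*
$$\|\mathcal D\|_2+\|E_1\|_2\le C,\quad\|A^*\|_1\le Ch,\quad\|\mathcal D'HE_1\|_\infty\le C(a_0+\omega^2),\quad\|E_2\|_F\le C\omega .$$
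*If $\tau=C_2(a_0+\omega^2)$ with $C_2$ large, then with high probability the solution of (2) satisfies*
$$\|\mathcal D(\widehat A-A^*)\|_F^2\lesssim ha_0\wedge h^2+\omega^2 .$$

**Proof.** Condition on the given matrices. Put $E=E_1+E_2$, $\Delta=\mathcal D(\widehat A-A^*)$ and $z=\|\widehat A-A^*\|_1$. The matrix $M=\mathcal X_0'(\mathcal Y_0-\mathcal X_0(B_0+E))/n_0$ has mean $-HE$. By Lemma 1(b),
$$\|\mathcal D'(M+HE)\|_\infty+\|\mathcal D'(\widehat H-H)\mathcal D\|_\infty\le Ca_0 .$$
Hence $|\langle\Delta,M\rangle|\le C(a_0+\omega^2)z+C\omega\|\Delta\|_F$. Compare the objective at $\widehat A$ and at $A^*$, and use $\|A^*\|_1-\|\widehat A\|_1\le2\|A^*\|_1-z$. For large $C_2$ this gives
$$\langle\Delta,\widehat H\Delta\rangle+\tau z\le C\tau h+C\omega\|\Delta\|_F, \tag{6}$$
with $C$ independent of $C_2$. In particular,
$$z\le Ch+C\omega\|\Delta\|_F/\tau . \tag{7}$$
Next, $\langle\Delta,\widehat H\Delta\rangle\ge\kappa^{-1}\|\Delta\|_F^2-Ca_0z^2$. Since $\tau^2\ge4C_2^2a_0\omega^2$, (7) gives
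$$a_0z^2\le Ca_0h^2+CC_2^{-2}\|\Delta\|_F^2 .$$
For large $C_2$, (6) and $h\le\kappa$ now yield
$$\|\Delta\|_F^2\lesssim\tau h+\omega^2\lesssim ha_0+\omega^2 .$$

It remains to prove the bound $h^2+\omega^2$. We have $\|\Delta\|_F\le Cz$. If $\tau/\omega$ exceeds a large constant, (7) gives $\|\Delta\|_F\lesssim h$. Otherwise $\tau h\lesssim\omega h\le h^2+\omega^2$. ∎

## C Propositions with Their Proofs

For a matrix $B$, set $D_k=B_k-B$ and $\bar D=B_0+\bar\delta-B$. Define $G(B)=F(B)-V(B)\bar D$, so that
$$B+V(B)^{-1}F(B)=B_0+\bar\delta+V(B)^{-1}G(B). \tag{8}$$

**Proposition 1.** *For every $B$,*
$$V(B)=\mathrm{av}[\Sigma_k+D_k'\Gamma_{k,t-2}D_k],\qquad F(B)=\mathrm{av}[\Sigma_kD_k+D_k'\Gamma_{k,t-2}B_kD_k],$$
*and*
$$G(B)=\mathrm{av}[(\Sigma_k-\Sigma_1)(\delta_k-\bar\delta)]+\mathrm{av}[D_k'\Gamma_{k,t-2}(B_kD_k-D_k\bar D)]. \tag{9}$$

**Proof.** In source $k$, $\eta_t=\epsilon_t+D_k'X_{t-1}$, and $\epsilon_t$ is independent of the past. This gives the formula for $V$. It also gives
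$$\mathbb E\,\eta_{t-1}\eta_t'=\mathbb E[(\epsilon_{t-1}+D_k'X_{t-2})X_{t-1}']D_k=(\Sigma_k+D_k'\Gamma_{k,t-2}B_k)D_k .$$
To obtain (9), subtract $V(B)\bar D$ and note that $D_k-\bar D=\delta_k-\bar\delta$ has average zero. ∎

**Proposition 2.** *Under the conditions of Theorem 2, with high probability $\|\widehat V-V(\bar B)\|_2\le C\nu$ and*
$$\widehat B^\dagger=B_0+\bar\delta+\widehat V^{-1}\big(G(\bar B)+\Xi+\Theta\big),\qquad\|\Theta\|_F\le C\nu .$$
*Here $\Xi=P(\widehat\Lambda-\Lambda)T$, where $P,T$ are nonrandom, bounded in operator norm, and free of the tuning constants.*

**Proof.** We first bound $e=\tilde B-\bar B$. By (3), the matrix
$$\Xi_0=\widehat\Gamma(\widehat B-\bar B)=\mathrm{av}\,X_{t-1}(X_t-\bar B'X_{t-1})'$$
has mean zero. Lemma 1 gives $\|\Xi_0\|_2\le C\nu$, $\|\Xi_0\|_\infty\le Ca_N$ and $I/(2\kappa)\preceq\widehat\Gamma\preceq CI$. For large $C_1$, $\bar B$ therefore lies in the ball used in Step 1.

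Apply Lemma 3 to $\widehat\Gamma(\widehat B-B_0)=\Xi_0+\widehat\Gamma(\bar B-B_0)$. Together with (4), it gives $\|\check L+\check S-\bar B\|_F\le C$. Projection onto a convex set containing $\bar B$ does not increase this distance. Thus
$$\|e\|_2\le2\lambda\le C\nu,\qquad\|e\|_F\le C. \tag{10}$$

Now define
$$P(B)=[-B',I,0],\qquad Q(B)=[0,-B',I],\qquad T(B)=Q(B)'-P(B)'(B_0+\bar\delta-B).$$
Then $V(B)=P(B)\Lambda P(B)'$ and $G(B)=P(B)\Lambda T(B)$. Since $\widehat V=P(\tilde B)\widehat\Lambda P(\tilde B)'$, the bound on $\widehat V$ follows from (10) and Lemma 1(a).

Put $\Xi=P(\bar B)(\widehat\Lambda-\Lambda)T(\bar B)$. The definition of $\widehat B^\dagger$ gives
$$\widehat V(\widehat B^\dagger-B_0-\bar\delta)=P(\tilde B)\widehat\Lambda T(\tilde B)=G(\bar B)+\Xi+\Theta_1+\Theta_2,$$
where
$$\Theta_1=G(\tilde B)-G(\bar B),\qquad\Theta_2=P(\tilde B)(\widehat\Lambda-\Lambda)T(\tilde B)-\Xi .$$

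For $\Theta_1$, replace $D_k,\bar D$ in (9), evaluated at $\bar B$, by $D_k-e,\bar D-e$, and expand. Every new term contains a factor $e$ and at least one further factor among $D_k,\bar D,e$, possibly transposed. Bound the further factor in Frobenius norm and all others in operator norm. By (4) and (10), $\|\Theta_1\|_F\le C\nu$.

For $\Theta_2$, the maps $P$ and $T$ are Lipschitz in Frobenius norm on sets bounded in operator norm. Hence $\|\Theta_2\|_F\le C\|\widehat\Lambda-\Lambda\|_2\|e\|_F\le C\nu$. ∎

## D Proof of Theorems

### D.1 Proof of Theorem 1

Take $R=G(\bar B)$ in (8). By (3) and Lemma 2, (4) holds, so $\|D_k\|_{2,1}+\|\bar D\|_{2,1}\le Ch$. The first term of (9) has $\ell_1$ norm at most $2\kappa h$ by (A2), and it vanishes for a common covariance.

For the second term, apply Lemma 2 to $D_k'(\Gamma_{k,t-2}B_k)D_k$ and to $D_k'(\Gamma_{k,t-2}D_k)\bar D$. Both middle factors are bounded in operator norm. The second term therefore has $\ell_1$ norm at most $Ch^2\le C\kappa h$. ∎

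### D.2 Proof of Theorem 2

Write $V=V(\bar B)$. Proposition 1 gives $\kappa^{-1}I\preceq V\preceq CI$. For large $C_3$, Proposition 2 then gives $I/(2\kappa)\preceq\widehat V\preceq CI$ and $\|\widehat V^{-1}-V^{-1}\|_2\le C\nu$. By Lemma 1, $\|\Xi\|_2\le C\nu$ and $\|\Xi\|_\infty\le Ca_N$, with constants independent of $C_1$.

We apply Lemma 4 with
$$\omega=\nu,\qquad A^*=\begin{pmatrix}\bar\delta\\R\end{pmatrix},\qquad E_1=\widehat V^{-1}\Xi,\qquad E_2=\widehat V^{-1}\Theta .$$
Theorem 1 gives $\|A^*\|_1\le Ch$, and only the bound on $\mathcal D'HE_1$ remains to be checked. Replacing both occurrences of $\widehat V$ by $V$ changes this matrix by at most $C\nu^2$ in operator norm. The resulting matrix $[I,V^{-1}]'HV^{-1}\Xi$ has entries at most $Ca_N\le Ca_0$, by Lemma 1(b). Hence $\Delta=\mathcal D(\widehat A-A^*)$ satisfies
$$\|\Delta\|_F^2\lesssim ha_0\wedge h^2+\nu^2 .$$

Finally,
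$$\widehat V(\widehat B^\dagger-\mathcal D\widehat A-B_0)=\Xi+(\Theta-\widehat V\Delta).$$
Lemma 3 bounds the error by a multiple of $r\lambda^2+s\mu^2+\nu^2+ha_0\wedge h^2\lesssim\psi$. ∎

### D.3 Proof of Theorem 3

Put $\omega=\sqrt s\,a_N$ and $e=\tilde B-B_0$. Let $s_j$ be the sparsity of column $j$ of $B_0$. Let $h_j$ be the average of $\|\delta_ke_j\|_2$ over the first group, so that $\sum_jh_j\le h$.

*The pooled lasso.* The score for column $j$ at $B_0$ has a mean of length at most $Ch_j$. By Lemma 1(b), it deviates from this mean by at most $\mu/2$ in each entry. The basic inequality for the $j$th column $v$ of $e$ is therefore
$$\tfrac12v'\widehat\Gamma v+\tfrac\mu2\|v\|_1\le(Ch_j+2\mu\sqrt{s_j})\|v\|_2 .$$
For large $C_3$ we have $\mu\sqrt s\le1$. So $\mu\|v\|_1\le C\|v\|_2$, with $C$ independent of $C_1$. For large $C_1$, Lemma 1(c) gives $v'\widehat\Gamma v\ge\|v\|_2^2/(4\kappa)$, whence $\|v\|_2\lesssim h_j+\sqrt{s_j}\,a_N$. Splitting each column proportionally gives
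$$e=e^{(1)}+e^{(2)},\qquad\|e^{(1)}\|_{2,1}\le Ch,\qquad\|e^{(2)}\|_F\le C\omega .$$

*The correction.* Condition on the first group and take averages over the second. Let $V_d=\mathrm{diag}\,V(\tilde B)$, and note that $D_k=\delta_k-e$. Since the $\Sigma_k$ are diagonal, Proposition 1 gives
$$V_de+F(\tilde B)=\mathrm{av}\,\Sigma_k\delta_k+\mathrm{av}\,D_k'\Gamma_{k,t-2}B_kD_k+Ue,\qquad U=\mathrm{diag}(\mathrm{av}\,D_k'\Gamma_{k,t-2}D_k).$$
Here $\|U\|_{2,1}=\mathrm{tr}\,U\le C$. Keeping $U$ intact, substitute $e=e^{(1)}+e^{(2)}$ on the right. The terms without $e^{(2)}$ have $\ell_1$ norm at most $Ch$, by Lemma 2. The others have Frobenius norm at most $C\omega$. Multiplication by the diagonal matrix $V_d^{-1}\preceq\kappa I$ preserves both bounds.

The columns of $\tilde B$ are bounded, so Lemma 1(b) applies to $\widehat V$ and $\widehat F$. We obtain
$$\tilde B+\mathrm{diag}(\widehat V)^{-1}\widehat F=B_0+\Psi+\Theta+\Xi,$$
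with $\|\Psi\|_1\le Ch$, $\|\Theta\|_F\le C\omega$ and $\|\Xi\|_\infty\le C_1'a_N$. After soft thresholding,
$$|(\widehat B^\dagger-B_0)_{ij}|\le|\Psi_{ij}|+|\Theta_{ij}|+2C_1'a_N\mathbf 1\{(B_0)_{ij}\ne0\}.$$
Thus $\widehat B^\dagger=B_0+A^*+E_2$ with $\|A^*\|_1\le Ch$ and $\|E_2\|_F\le C\omega$. Lemma 4 with $\mathcal D=I$ and $E_1=0$ completes the proof. ∎

### D.4 Proof of Theorem 4

It suffices to obtain each term of $\psi$ separately. The constructions adapt those of Agarwal et al. (2012) and Li, Cai and Li (2022).

Let $q=\lfloor p/2\rfloor$. Consider matrices $B$ supported on the first $q$ rows and the last $q$ columns, with $\|B\|_F\le1$. Then $B^2=0$ and (A1) holds. The first $q$ variables are white noise, and the last $q$ are regressions on their lags. So a stationary series of $n+2$ observations has divergence at most $(n+2)\|B\|_F^2/2$ from white noise.

*The term $rp/N$.* Take $\delta_k=S_0=0$. Form $L$ by repeating the columns of a $q\times r$ sign matrix $\lfloor q/r\rfloor$ times and scaling by $c\sqrt{r/(pN)}\le\theta$. A cube packing has log-size at least $qr/8$ and squared separation of order $c^2rp/N$. The divergence is at most $Cc^2rp$, so Fano's inequality applies for small $c$.

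*The term $s\log p/N$.* Take $L=\delta_k=0$. Let $S_0$ range over a sparse packing of the block, with $s$ entries equal to $ca_N$. The log-size is of order $s\log p$ and the divergence is at most $Cc^2s\log p$. The squared separation is of order $c^2sa_N^2$.

*The transfer term.* Let $L=0$ and let every source be white noise, so that $\delta_k=-S_0$. Let $S_0$ range over a sparse packing with $m=1\vee\lfloor h/a_0\rfloor\le s$ entries equal to $c(h\wedge a_0)$. Then $\|\delta_k\|_1\le h$. Only the target contributes to the divergence, which is at most $Cc^2m\log p$. The squared separation is of order $c^2(ha_0\wedge h^2)$.

*The term $s\theta^2$.* Let $M$ have $s$ entries equal to $\theta$ in one row and zeros elsewhere. With $\delta_k=0$, the pairs $(L,S_0)=(0,0)$ and $(M,-M)$ generate the same law. ∎

### D.5 Proof of Theorem 5

Let $q=\lfloor(p-1)/2\rfloor$, and let $J_1,J_2$ be disjoint subsets of $\{2,\dots,p\}$ of size $q$. For $u\in\{\pm q^{-1/2}\}^{J_1}$, take a stationary target with $\Sigma_0=I$, $S_0=0$ and $L=\frac h4ue_1'$.

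Independently for each source, draw $j$ uniformly from $J_2$ and set
$$\delta_k=-he_je_1',\qquad\Pi=I+\tfrac14(ue_j'+e_ju').$$
In case (i), take $\Sigma_k=\Pi$ and a stationary start. In case (ii), take $\Sigma_k=I$ and $\Gamma_{k,-1}=\Pi$. Since $B_k^2=0$ and $\|B_k\|_2\le2$, (A1) and (A3) hold.

Consider the vector $(\xi,\zeta,y)=(X_{J_1,t-1},X_{J_2,t-1},X_{1,t})$. Given $j$, the data of a source are a function of at most four independent copies of this vector and of independent standard normal variables. We have
$$\mathrm{Cov}(\xi,y)=\tfrac h4u-\tfrac h4u=0,\qquad\mathrm{Var}(y)=1+\tfrac{15}{16}h^2,\qquad\mathrm{Cov}(\zeta_j,y)=-\tfrac{15}{16}h .$$
Let $Q$ make $\xi,\zeta,y$ independent with the same marginals. This law does not depend on $u$ or $j$.

Under $(u,j)$, the only dependence is between $\zeta_j$ and $(\xi,y)$. Their squared multiple correlation is
$$\varrho^2=\frac1{16}+\frac{(15h/16)^2}{1+15h^2/16}<\frac35 .$$
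Let $\ell_j$ be the likelihood ratio of four copies relative to $Q$. Then $\mathbb E_Q\ell_j^2=(1-\varrho^2)^{-4}<40$. For $j\ne j'$, the ratios $\ell_j$ and $\ell_{j'}$ are conditionally independent under $Q$ given the copies of $(\xi,y)$, and each has conditional mean one. Hence $\mathbb E_Q\ell_j\ell_{j'}=1$. The mixture over $j$ therefore has $\chi^2$ divergence from $Q$ at most $40/q$, and the same bound holds for its KL divergence.

Use white noise as the reference law for the target. The whole experiment then has divergence at most
$$40K/q+(n_0+2)h^2/32$$
from a law that does not depend on $u$. For small $c$ and large $p$, this is at most $q/32$. A cube packing gives at least $e^{q/8}$ matrices $L$ at pairwise distance at least $h/4$. Fano's inequality gives the claim on average over the indices $j$, and hence for some fixed choice of them. ∎

### D.6 Proof of Theorem 6

By the ergodic theorem, the pooled objective converges almost surely to a strictly convex quadratic with minimizer $\bar B$. Hence $\tilde S\to\bar B$, whether or not the target is included in the pool.

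(a) The target covariance satisfies $\Gamma_0u=2u$. By (5), the matrix $\mathcal X_0'(\mathcal Y_0-\mathcal X_0\bar B)/n_0$ has mean $-\frac{h^2}{4}ue_3'$, whose entries are at most $h^2/(4\sqrt s)\le a_0$ in absolute value. By Lemma 1(b), its largest entry is strictly below $\lambda_\delta$ with high probability. On this event the same is eventually true with $\tilde S$ in place of $\bar B$. The lasso correction is then zero, so $\widehat S_{tran}\to\bar B$. By (5), $\|\bar B-B_0\|_F^2=h^4/64$.

(b) The design $\mathcal X_0$ has a joint density. Almost surely, for every response and every positive penalty, the lasso solution is unique and has at most $n_0$ nonzero coordinates (Tibshirani, 2013). At least $s-n_0\ge s/2$ of the spurious entries in column 3 are therefore left unchanged. Each converges to $h^2/(8\sqrt s)$, which gives the bound $h^4/128$. ∎
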